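# The maximal time-varying delay tolerated by a coarsely quantized nonlinear system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large an input delay a given set of quantization levels can tolerate when any causal controller is allowed. The plant is a single-input control-affine system, asymptotically controllable to the origin, whose linearization is stabilizable and exponentially unstable. The delay is unknown and varies arbitrarily in $[0,\tau]$. The goal is practical stability on a given ball, with a bound on the overshoot. For a logarithmic quantizer with sufficiently large range and level ratio $\rho$, the maximal allowable delay is $(2+o(1))\rho/\mu$ as $\rho\to0$. This value is attained asymptotically by a controller with memory. Here $\mu$ is the best constant in an $L^1$ inequality for exponential sums built on the unstable eigenvalues. It is strictly smaller than the sum of these eigenvalues whenever there are at least two, and the ratio can be arbitrarily small.

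## 1 Introduction

A quantized actuator can apply only a discrete set of values, and a basic problem is to decide how sparse this set may be. Elia and Mitter [3] solved the problem for quadratic stabilization of single-input linear discrete-time systems (see also [6]). The best levels form a geometric sequence. For a plant sampled with period $T$ its ratio is $\tanh(\Lambda T/2)$, where $\Lambda$ is the sum of the unstable eigenvalues. In continuous time and without delay there is no such restriction, since a Lyapunov redesign accommodates any density [1].

Sufficient conditions for stability under both quantization and delay are given in [10], [5] and [2]. In the last of these, De Persis and Mazenc use the hysteretic logarithmic quantizer of [7] and obtain an allowable constant delay as a function of its sector width $\delta$. In their two examples this delay vanishes like $(1-\delta)^2$ as the quantizer becomes coarse. The paper [12] gives sufficient conditions for second-order plants with an uncertain variable delay, using a relay whose amplitude is adapted. Necessary conditions under an unknown bounded delay appear in [9], for the bit rate of an event-triggered sensor and an actuator of infinite precision.

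These results do not say whether the trade-off between delay and density is a property of the plant or of the design method. For a known constant delay, a controller with memory may predict the state and replace small amplitudes by short pulses. We therefore consider a channel whose delay is unknown and varies in $[0,\tau]$, and we optimize over all causal controllers. Under the assumptions listed in the abstract, we prove that the maximal delay tolerated by the levels of the quantizer in [2] is

$$\frac{2(1-\delta)}{\mu}\,(1+o(1)),\qquad \delta\to1 .$$

The constant $\mu$ depends only on the unstable eigenvalues of the linearization. It equals $\Lambda$ only when there is a single one, and in general it depends on their imaginary parts too. We also obtain a necessary condition valid for every $\tau>0$, which shows that the levels cannot decrease faster than geometrically. We know of no earlier necessary condition on the input levels that applies to all causal controllers in this setting. The necessary conditions rely on the variation of the delay and make no claim about constant delays.

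The idea of lowering a relay amplitude in stages comes from the literature on delayed relay control [12]. The comparison of early and late deliveries of one message is related to the uncertainty sets of [9]. The matching bounds rest on two further ingredients: an argument which isolates the last use of a level, and a manoeuvre which reduces all timing errors to that of a single switching.

Section 2 describes the model. Section 3 contains the assumptions, the main result and two examples. The proof is in Section 4, and Section 5 concludes. Three lemmas are collected in the appendix.

**Notation, definitions**

- $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $B_r$ is the closed ball of radius $r$ about the origin.
- $\|\phi\|_1=\int_0^\infty|\phi(t)|\,dt$.
- Class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ which vanish at zero.
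- An eigenvalue is *unstable* if its real part is positive. Eigenvalues are counted with multiplicity.

## 2 Problem formulation

### 2.1 Quantizers

A *set of levels* is a set $U=\{0,\pm\ell_0,\pm\ell_1,\dots\}$ with $\ell_0>\ell_1>\dots$ and $\ell_i\to0$. Let $0<\rho<1$ and $\delta=(1-\rho)/(1+\rho)$. Two sets are of special interest.

- The logarithmic set $U^{\log}_\rho$ of [3] has $\ell_i=\rho^i\ell_0$.
- The set $U^{\rm hys}_\delta$ used in [7], [2] has $\ell_{2i}=\rho^i\ell_0$ and $\ell_{2i+1}=\rho^i\ell_0/(1+\delta)$. Its ratios $\ell_{i+1}/\ell_i$ alternate between $1/(1+\delta)$ and the smaller value $1-\delta$.

We let the controller select its levels directly. Feedback through the hysteretic quantizer is one particular way of selecting them.

### 2.2 Quantized time-delay systems

Consider

$$\dot x(t)=f(x(t))+g(x(t))v(t),\qquad v(t)=u(t-d(t)),\qquad x(0)=x_0, \tag{1}$$

where $f,g:\mathbb R^n\to\mathbb R^n$ are of class $C^1$ and $f(0)=0$. A *delay* is a measurable function $d:[0,\infty)\to[0,\tau]$. The scalar *command* $u$ is piecewise constant and left-continuous, has finitely many switchings in each bounded interval, and vanishes for $t\le0$.

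A *controller* is a map $(x_0,d)\mapsto u$ which is causal: for fixed $x_0$, two delays that agree on $[0,t]$ produce commands that agree on $[0,t]$. This covers deterministic feedbacks with unlimited memory, even if they are told the past values of the delay.

For the necessary conditions we only need *holding delays*. Such a delay equals $t-s_k$ on each interval of a locally finite family of disjoint intervals $(s_k,s_k']\subset(0,\infty)$ of length at most $\tau$, and is zero elsewhere. On $(s_k,s_k']$ the actuator keeps the value $u(s_k)$. Commands are never reordered.

### 2.3 The maximal allowable delay

**Definition 1.** Fix $\tau>0$. Let $R,\varepsilon>0$ and let $\kappa$ be of class $\mathcal K$. A controller is *$(R,\varepsilon,\kappa)$-stabilizing* if, for every $x_0\in B_R$ and every delay, the solution of (1) exists on $[0,\infty)$, satisfies

$$|x(t)|\le\kappa(|x_0|)+\varepsilon\qquad\text{for all }t\ge0, \tag{2}$$

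and lies in $B_\varepsilon$ for all sufficiently large $t$.

The set $U$ *tolerates* $\tau$ on $B_R$ if there is a $\kappa$ such that, for every $\varepsilon>0$, some controller with values in a finite subset of $U$ is $(R,\varepsilon,\kappa)$-stabilizing. The supremum of these $\tau$ is denoted by $\tau^*(U,R)$.

**Remark 1.** As in [2], the number of levels may depend on $\varepsilon$. The additional requirement (2) is the practical form of Lyapunov stability. If $U$ tolerates $\tau$, it tolerates every smaller bound.

## 3 Standing assumptions and main result

### 3.1 Basic assumptions

Set $A=Df(0)$ and $b=g(0)$.

**(H1)** The pair $(A,b)$ is stabilizable and $b\ne0$.

**(H2)** For each $x_0$ there is a bounded measurable $v$ for which the solution of $\dot x=f(x)+g(x)v$ tends to the origin.

**(H3)** $A$ has an unstable eigenvalue.

Assumption (H2) holds whenever a continuous feedback makes the origin globally asymptotically stable, in particular under Assumption (A1) of [2].

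Let $\mathcal F$ be the space of the functions $t\mapsto p^\top e^{-At}b$, $p\in\mathbb R^n$. Let $\mathcal E$ be the subspace of those which are integrable on $[0,\infty)$. By (H1) all unstable modes are controllable. Hence $\mathcal E$ consists of the real-valued combinations of the functions $t^ke^{-\lambda t}$, where $\lambda$ is an unstable eigenvalue and $k$ is less than its multiplicity. Define

$$\mu=\max\{|\phi(0)|:\ \phi\in\mathcal E,\ \|\phi\|_1\le1\}. \tag{3}$$

Thus $\mu=0$ if (H3) fails. Under (H3), define also

$$\rho_*(\tau)=\max_{\phi\in\mathcal E\setminus\{0\}}\frac{\left|\int_0^\tau\phi\right|}{\int_0^\tau|\phi|+2\int_\tau^\infty|\phi|}\in(0,1). \tag{4}$$

On the compact set $\|\phi\|_1=1$, the numerator is $\tau|\phi(0)|+O(\tau^2)$ and the denominator is $2+O(\tau)$. Therefore

$$\rho_*(\tau)=\tfrac12\mu\tau+O(\tau^2). \tag{5}$$

### 3.2 Comments on the constant $\mu$

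Assume (H1) and (H3), and let $\Lambda$ be the sum of the unstable eigenvalues.

*One unstable eigenvalue $a$.* Here $\mu=a$ and $\rho_*(\tau)=\tanh(a\tau/2)$. This is the ratio of [3] with the sampling period replaced by $\tau$.

*Comparison with $\Lambda$.* We have

$$\max_\lambda\operatorname{Re}\lambda\le\mu\le\Lambda, \tag{6}$$

and $\mu=\Lambda$ only if there is exactly one unstable eigenvalue.

The first inequality follows by testing (3) with $\operatorname{Re}e^{-\lambda t}$. For the second we start from the known bound $\phi(0)^2\le2\Lambda\int_0^\infty\phi^2$ (see [4, Lemma 12.4]), whose proof is short. Write $\phi=p^\top e^{-A_+t}b_+$, where $(A_+,b_+)$ is the unstable part of $(A,b)$. The Gramian $W>0$ solves $A_+W+WA_+^\top=b_+b_+^\top$, so $b_+^\top W^{-1}b_+=2\Lambda$. Since $\int_0^\infty\phi^2=p^\top Wp$, the bound is the Cauchy–Schwarz inequality.

Now take $\phi\neq0$ and put $E(t)=\int_t^\infty\phi^2>0$. The space $\mathcal E$ is shift invariant, so $\phi(t)^2\le2\Lambda E(t)$. Consequently

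$$-\frac{d}{dt}\sqrt{E}=\frac{\phi^2}{2\sqrt E}\le\sqrt{\Lambda/2}\;|\phi| .$$

Integration gives $|\phi(0)|\le\sqrt{2\Lambda E(0)}\le\Lambda\|\phi\|_1$. Equality forces $\phi^2=2\Lambda E$ away from the isolated zeros of $\phi$, so that $\phi$ is a multiple of $e^{-\Lambda t}$. Then $\Lambda$ is itself an eigenvalue, and there can be no other unstable one.

*The eigenvalues $1$ and $2$.* The substitution $w=1-e^{-t}$ gives

$$\frac1\mu=\min_k\int_0^1|1-kw|\,dw=\min_{k\ge1}\left(\frac1k+\frac k2-1\right)=\sqrt2-1 .$$

Hence $\mu=1+\sqrt2$, whereas $\Lambda=3$.

*Dependence on the imaginary parts.* Let the unstable eigenvalues be $1\pm2\pi i\,n_k$, $k=1,\dots,N$, with distinct positive integers $n_k$. Then $\Lambda=2N$ and $\phi=e^{-t}P(t)$, where $P$ is a real trigonometric polynomial with frequencies $\pm n_k$. Taking the norms of $P$ on $[0,1]$, we have $\frac12\|P\|_{L^1}\le\|\phi\|_1\le2\|P\|_{L^1}$.

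- If $n_k=k$, let $P$ be the Fejér kernel of degree $N$ minus $1$. Then $P(0)=N$ and $\|P\|_{L^1}\le2$, so $\mu\ge N/4$.
- If $n_k=4^k$, we use the classical argument for lacunary series. Four frequencies sum to zero only if they form two opposite pairs, so $\|P\|_{L^4}^4\le3\|P\|_{L^2}^4$. Hölder's inequality then gives $\|P\|_{L^2}\le\sqrt3\|P\|_{L^1}$. Since $|P(0)|\le\sqrt{2N}\|P\|_{L^2}$, we obtain $\mu\le5\sqrt N$.

Thus $\mu/\Lambda$ can be arbitrarily small, and the real parts of the eigenvalues do not determine $\mu$ even up to a constant factor.

### 3.3 Main result

When a level $\ell$ is switched off, it may keep acting for any time between $0$ and $\tau$. At best, the state is then known to lie near the segment with endpoints $\pm\frac12\tau\ell b$. The lower levels must recover this segment, and the amplitude they need is about $\frac12\mu\tau\ell$. The following statement makes this precise.

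**Proposition 1.**

**(a)** *Assume (H1) and (H3). Let $\tau,R>0$, let $\kappa$ be of class $\mathcal K$, and let $0<r<\rho_*(\tau)$. There are $c_1,c_2>0$ such that, for all $\varepsilon>0$ and all $\ell\in[c_1\varepsilon,c_2]$, every $(R,\varepsilon,\kappa)$-stabilizing controller issues a command with $r\ell<|u(t)|<\ell$ for some initial state, some holding delay and some $t$. In particular, if $U$ tolerates $\tau$ on some ball, then*

$$\liminf_{i\to\infty}\ell_{i+1}/\ell_i\ge\rho_*(\tau). \tag{7}$$

**(b)** *Assume (H1) and (H2). For each $R>0$ there is $\bar\ell(R)>0$ with the following property. Given $\ell_0\ge\bar\ell(R)$ and $\nu>\mu/2$, there are $\bar\tau,C>0$ such that, if $0<\tau\le\bar\tau$ and*

$$\ell_{i+1}\ge\nu\tau\ell_i\qquad\text{for all }i, \tag{8}$$

*then $U$ tolerates $\tau$ on $B_R$. More precisely, for each $j$ there is an $(R,C\ell_j,\kappa)$-stabilizing controller with values in $\{0,\pm\ell_0,\dots,\pm\ell_j\}$, where $\kappa(s)=Cs/\tau$. It measures only the state and the time, and its switchings are at least $\tau$ apart.*

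**(c)** *Assume (H1)–(H3), and fix $R>0$ and $\ell_0\ge\bar\ell(R)$. Then*

$$\lim_{\rho\to0}\frac{\tau^*(U^{\log}_\rho,R)}{\rho}=\lim_{\delta\to1}\frac{\tau^*(U^{\rm hys}_\delta,R)}{1-\delta}=\frac2\mu . \tag{9}$$

**Remark 2.** Part (a) also bounds the number of levels, wherever they are placed. Apply it with $\ell=c_2,rc_2,r^2c_2,\dots$ For fixed $\tau,R,\kappa$, accuracy $\varepsilon$ then requires at least

$$\frac{\log(1/\varepsilon)}{\log(1/r)}-O(1)$$

distinct amplitudes. For $\tau$ small, part (b) with $\ell_i=(\nu\tau)^i\ell_0$ shows that $\log(1/\varepsilon)/\log(1/(\nu\tau))+O(1)$ amplitudes suffice, with the $\kappa$ given there.

**Remark 3.** The limit (9) is independent of $R$, but $\bar\tau$ may depend on $R$. This is why no growth conditions such as (A2) and (A3) of [2] are needed.

### 3.4 Example 1

For a linear plant $\dot x=Ax+bv$ satisfying (H1) and (H3), the order $1-\delta$ in (9) is already reached by a linear gain acting through the hysteretic quantizer $\Psi$. We do not claim the optimal constant for this scheme. Within its range the quantizer satisfies $\Psi(z)=pz+e$, with $|p-1|\le\delta$ and $|e|\le\ell_{\min}$, where $\ell_{\min}$ is the smallest positive level retained [2].

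Choose $K$ and $Q>0$ with $(A+bK)^\top Q+Q(A+bK)=-I$. Put $c=Qb/(b^\top Qb)$, $y=c^\top x$ and $\zeta=x-by$. Since $b^\top Q\zeta=0$,

$$\frac d{dt}\,\zeta^\top Q\zeta=-|\zeta|^2+2\zeta^\top QAb\,y,\qquad\dot y=c^\top Ax+v .$$

Let $V=\max\{|y|,\gamma(\zeta^\top Q\zeta)^{1/2}\}$. Take $\gamma>0$ so small that the first derivative above is at most $-|\zeta|^2/2$ whenever the second term attains the maximum. Choose $L>0$ with $|c^\top Ax|\le LV$, and let

$$u=\Psi(-ky),\qquad k=\frac{6L}{1-\delta},\qquad\tau\le\frac{1-\delta}{60L}.$$

Consider a time $t>\tau$ at which $\ell_{\min}\le LV(t)$ and $V\le2V(t)$ on $[t-2\tau,t]\cap[0,\infty)$. On $[t-\tau,t]$ we have $|\dot y|\le(3L+4k)V(t)\le5kV(t)$. Hence $|y(t)-y(t-d(t))|\le V(t)/2$. If $|y(t)|=V(t)$, it follows that

$$\frac d{dt}|y|\le2LV-\tfrac12k(1-\delta)V=-LV .$$

So $V$ decreases at an exponential rate at almost all such times. Razumikhin's argument [14] gives $V(t)\le\max\{\max_{[0,\tau]}V,\ \ell_{\min}/L\}$ and $\limsup V\le\ell_{\min}/L$. With a sufficiently large range and sufficiently many levels, Definition 1 is met.

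For these plants, the order $(1-\delta)^2$ obtained in [2] therefore improves to $1-\delta$. By (7), no controller improves this order further for time-varying delays.

### 3.5 Example 2

The pendulum $\dot x_1=x_2$, $\dot x_2=\pm\sin x_1+v$ satisfies (H1) and (H2).

At the upright position (plus sign) the only unstable eigenvalue is $1$. For every $\delta$, a delay bound tolerated by $U_\delta^{\rm hys}$ must satisfy $\tanh(\tau/2)\le1-\delta$. For fixed $R$ and large $\ell_0$, we have $\tau^*\sim2(1-\delta)$ as $\delta\to1$.

At the hanging position, which is the one treated in [2], $\mu=0$. Part (b) then applies with every $\nu>0$, and $\tau^*/(1-\delta)\to\infty$.

## 4 Proof of Proposition 1

We first prove (a). Next we construct a manoeuvre which uses a single amplitude and leaves the state near a segment. Repeating it with decreasing amplitudes gives (b), and (c) follows.

### 4.1 The last large command

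*Choice of the constants.* Since $r<\rho_*(\tau)$, there are $\phi\in\mathcal E$ and $h\in(0,\tau)$ such that

$$\left|\int_0^h\psi\right|>r\left(\int_0^h|\psi|+2\int_h^\infty|\psi|\right) \tag{10}$$

holds for $\psi=\phi$. For some $\beta>0$ it then holds whenever $\|\psi-\phi\|_1\le\beta$. Let $\beta_0$ be given by Lemma 1, and set $\sigma=\tau-h>0$.

By (H3), the origin of $\dot x=f(x)$ is unstable [8, Theorem 4.7]. We can thus choose $a>0$ so small that

$$|Df(x)-A|\le\beta_0/2,\qquad|g(x)-b|\le\min\{\beta_0,|b|/2\}\qquad\text{on }B_a,$$

and that there are free solutions which start arbitrarily near the origin and leave $B_a$. Fix the initial state $x_0\in B_R$ of one of them, with $\kappa(|x_0|)\le a/2$.

By continuous dependence, there is $c_2>0$ such that every solution from $x_0$ with $|v|\le c_2$ leaves $B_a$. Decrease $c_2$ so that $c_2\max_{B_a}|Dg|\le\beta_0/2$. With $L=\max_{B_a}|Df|$, choose

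$$c_1>\max\left\{\frac{2c_2}a,\ \frac{4/\sigma+2L}{|b|}\right\}.$$

Consider an $(R,\varepsilon,\kappa)$-stabilizing controller and $\ell\in[c_1\varepsilon,c_2]$. Then $\varepsilon\le a/2$, so by (2) all closed-loop solutions from $x_0$ stay in $B_a$. Suppose, for a contradiction, that each command issued from $x_0$ under a holding delay is either *large* ($|u|\ge\ell$) or *small* ($|u|\le r\ell$).

If a large value is applied for a time $\sigma$, the state cannot remain in $B_\varepsilon$ during that time. Otherwise, projecting (1) on $b$ would give $2\varepsilon\ge\sigma(\ell|b|/2-L\varepsilon)$, contrary to the choice of $c_1$.

*Construction of a delay.* Put $d_0=0$ and $T_0=0$. Suppose that some holding delay $d$ agrees with $d_k$ on $[0,T_k]$ and produces a large command at a time $s>T_k$. Then define

$$d_{k+1}(t)=\begin{cases}d(t),&t\le s,\\ t-s,&s<t\le s+\sigma,\\0,&t>s+\sigma,\end{cases}\qquad T_{k+1}=s+\sigma .$$

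If there is no such $d$, stop. Each $d_{k+1}$ is a holding delay. By causality it produces the same large value $u(s)$ as $d$, and it applies that value for a time $\sigma$. Its solution is therefore outside $B_\varepsilon$ at some time in $(T_k,T_{k+1}]$.

At least one step is performed, because under $d_0$ small commands alone would let the solution leave $B_a$. The construction also stops. If it did not, then $T_k\to\infty$, and the delay that equals $d_k$ on each $[0,T_k]$ would put the state outside $B_\varepsilon$ at arbitrarily large times.

Let $k\ge1$ be the final index and write $T=T_k=s+\sigma$. Under every holding delay that agrees with $d_k$ on $[0,T]$, all commands after time $T$ are small.

*Two continuations.* Let $x',v'$ correspond to $d_k$, which releases the large value $\bar v=u(s)$ at time $T$. Let $x,v$ correspond to the delay which keeps this value until $s+\tau=T+h$ and is zero afterwards. Move the time origin to $T$. Then

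$$v=\bar v\ \text{ on }(0,h],\qquad|v|\le r\ell\ \text{ on }(h,\infty),\qquad|v'|\le r\ell\ \text{ on }(0,\infty).$$

The difference $\Delta=x-x'$ is bounded, vanishes at $0$, and satisfies

$$\dot\Delta=A(t)\Delta+g(x(t))(v-v'),\qquad A(t)=\int_0^1[Df+v'Dg](x'+\theta\Delta)\,d\theta .$$

Our choices give $|A(t)-A|\le\beta_0$ and $|g(x(t))-b|\le\beta_0$. Lemma 1 provides a function $\psi$ which satisfies (10) and $\int_0^\infty\psi\,(v-v')=0$. The latter identity implies

$$\ell\left|\int_0^h\psi\right|\le\left|\bar v\int_0^h\psi\right|\le r\ell\int_0^h|\psi|+2r\ell\int_h^\infty|\psi| ,$$

which contradicts (10). This proves the first assertion of (a).

If $U$ tolerates $\tau$, apply it with any $\ell=\ell_i\le c_2$ and with $\varepsilon\le\ell_i/c_1$. It gives $\ell_{i+1}>r\ell_i$. Since $r<\rho_*(\tau)$ is arbitrary, (7) follows.

### 4.2 Landing on a segment

Let $S=\{\theta b:|\theta|\le1/2\}$. We call the channel *empty* at time $t$ if $u=0$ on $(t-\tau,t]$.

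**Claim.** *Given $\ell_0,\beta>0$, there are $\eta,C_1>0$ such that the following holds for all sufficiently small $\tau$ and all $\ell\in(0,\ell_0]$. From any state with $|x|\le\eta\ell$ and an empty channel, a feedback manoeuvre of finite duration with commands $0,\pm\ell$ keeps $|x|\le C_1\ell$. It ends with an empty channel and with*

$$x\in\tau\ell\,(S+B_\beta). \tag{11}$$

All estimates below are uniform in $\ell\le\ell_0$ and in the delay. We use a consequence of Gronwall's inequality. On a fixed time interval, let $\mathcal N=|x(0)|+\int|v|$. As $\mathcal N\to0$, the solution exists, is $O(\mathcal N)$, and satisfies

$$x(t)=e^{At}x(0)+\int_0^te^{A(t-s)}b\,v(s)\,ds+o(\mathcal N). \tag{12}$$

*Rounds of pulses.* Let $X_c$ be the controllable subspace of $(A,b)$, let $m\geq1$ be its dimension, and let $\Pi$ be the orthogonal projection onto $X_c^\perp$. For $T>0$ put

$$t_k=(k-1)T/m,\qquad b_k=e^{A(T-t_k)}b,\qquad k=1,\dots,m.$$

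As $T\to0$, the divided differences of $t\mapsto e^{At}b$ at the points $T-t_k$ tend to $A^ib/i!$, $0\le i<m$. Hence we can fix $T$ so small that the $b_k$ form a basis of $X_c$ and

$$|b_k-b|\le\beta/(4m). \tag{13}$$

Set $M=\Pi e^{AT}$. Since $X_c$ is $A$-invariant, $MX_c=\{0\}$ and $M^i=\Pi e^{iAT}$. By stabilizability, $M^i\to0$.

A *round* lasts a time $T$. At its start the controller measures $x$ and solves

$$\sum_ka_kb_k=-(I-\Pi)e^{AT}x .$$

It commands $\ell\operatorname{sgn}a_k$ on $(t_k,t_k+D_k]$, where $D_k=\tau\lfloor|a_k|/(\tau\ell)\rfloor$, and zero otherwise.

Put $\xi=x/\ell$ and $\alpha=|\xi|+\tau$. Then $D_k+\tau=O(\alpha)$. For small $\alpha$, the pulses are therefore more than $\tau$ apart and the round ends with an empty channel.

The $k$th pulse reaches the plant as an input with values in $\{0,\ell\operatorname{sgn}a_k\}$. This input vanishes outside $(t_k,t_k+D_k+\tau]$ and is nonzero on $(t_k+\tau,t_k+D_k]$. Its integral is thus $a_k+\tau\ell e_k$ with $|e_k|\le2$. Apply (12), where $\mathcal N=O(\ell\alpha)$, and use $e^{A(T-s)}b=b_k+O(\alpha)$ during the pulse. At the end of the round we obtain

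$$\xi^+=M\xi+\tau\sum_ke_kb_k+o(\alpha). \tag{14}$$

*Iteration.* Take a norm $\|\cdot\|$ in which $M$ is a strict contraction. By (14), there are $\eta_1>0$, $\lambda\in(0,1)$ and $C'$ such that

$$\|\xi^+\|\le\lambda\|\xi\|+C'\tau$$

whenever $\|\xi\|\le\eta_1$ and $\tau$ is small. For small $\tau$ this ball is invariant. Choose $\eta$ so that it contains $B_\eta$.

After a number of rounds depending only on $\tau$, we have $\xi=O(\tau)$, and this remains true. From then on the remainder in (14) is $o(\tau)$. Since $Mb_k=0$,

$$M\xi^+=M(M\xi)+o(\tau).$$

After a further number of rounds, again depending only on $\tau$, we have $M\xi=o(\tau)$. One last round gives

$$x=\tau\ell\Big(\sum_ke_kb_k+o(1)\Big).$$

Write $x=\tau\ell\,(yb+z)$ with $z\perp b$. By (13), $|z|\le\beta/2+o(1)$. Also $|y|\le Y$ for a constant $Y$ independent of $\tau$ and $\ell$.

*The final switching.* The controller now commands $-\ell$ for a time $(Y+4)\tau$, then $+\ell$ until $y$ reaches $-1/2$, and then $0$ for a time $\tau$.

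Over a time of order $\tau$ the state remains $O(\tau\ell)$, so $\dot x=bv+O(\tau\ell)$. Consequently $z$ changes by $O(\tau)$, and $y$ changes by $(\tau\ell)^{-1}\int v+O(\tau)$.

When the first command ends, we have

$$-2Y-4-O(\tau)\le y\le-3+O(\tau).$$

During the next $\tau$ units of time, $y$ changes by at most $1+O(\tau)$ and so stays below $-1/2$. After that $v=\ell$, and $y$ reaches $-1/2$ within a time $(2Y+5)\tau$.

By then the command has been $+\ell$ for longer than $\tau$. Hence $v\in\{0,\ell\}$ during the final interval, at the end of which $|y|\le1/2+O(\tau)$. This gives (11) for small $\tau$. The bound $|x|\le C_1\ell$ during the rounds follows from (12), and the claim is proved. All switchings of the manoeuvre are at least $\tau$ apart.

### 4.3 Practical convergence

*The range.* By (H1), a linear feedback steers a neighbourhood of the origin of the nonlinear system asymptotically to zero with $|v|\le1$. By (H2) and continuous dependence, each state has a neighbourhood which can be steered asymptotically to zero with a common input bound. Compactness of $B_R$ gives a bound $\bar\ell(R)$ valid on the whole ball. Fix $\ell_0\ge\bar\ell(R)$ and $\nu>\mu/2$.

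*The target set.* Let $\mathcal C$ be the set of Lemma 2. Since $2\nu>\mu$, it contains $S/\nu$. As it is open, we can fix $\beta>0$ such that the compact convex set

$$\mathcal Q=\nu^{-1}(S+B_\beta)$$

is contained in $\mathcal C$. Let $\eta$ be given by the claim.

*Approach manoeuvres.* Apply Lemma 3 to the nonlinear system with amplitude $\ell_0$. For small $\tau$, it steers every state of $B_R$ into $B_{\eta\ell_0}$.

Next apply Lemma 3 to the linear system, with the set $\mathcal Q$, amplitude $1$ and target $B_{\eta/2}$. Multiply the resulting commands by $\ell$. By (12), there is $\ell_*>0$, independent of small $\tau$, such that for $\ell\le\ell_*$ they steer the nonlinear system from $\ell\mathcal Q$ into $B_{\eta\ell}$.

After enlarging $C_1$, each of these manoeuvres keeps $|x|\le C_1\ell$, where $\ell$ is its amplitude. Each ends with an empty channel.

*Phases.* Phase $i$ may start whenever the channel is empty and one of the following holds:

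1. $|x|\le\eta\ell_i$;
2. $x\in\ell_i\mathcal Q$ and $\ell_i\le\ell_*$;
3. $i=0$ and $|x|\le R$.

Unless condition 1 holds, the phase begins with the corresponding approach manoeuvre. It then performs the manoeuvre of the claim with $\ell=\ell_i$.

Put $C_0=|b|/2+\beta$. Choose $\bar\tau$ so small that all the preceding statements hold for $\tau\le\bar\tau$, and that

$$C_0\bar\tau\le\eta,\qquad C_0\bar\tau\ell_0\le\eta\ell_*,\qquad\nu\bar\tau<1. \tag{15}$$

By (11) and (8), phase $i$ ends with

$$x\in\nu\tau\ell_i\mathcal Q\subset\ell_{i+1}\mathcal Q,\qquad|x|\le C_0\tau\ell_i .$$

If $\ell_{i+1}\le\ell_*$, condition 2 holds for phase $i+1$. Otherwise (15) gives $|x|\le\eta\ell_*<\eta\ell_{i+1}$, which is condition 1. Moreover $|x|\le\eta\ell_i$, so phase $i$ may also be repeated.

*The controller.* Given $j$, let $i$ be the largest index in $\{0,\dots,j\}$ with $|x_0|\le\eta\ell_i$, or let $i=0$ if there is none. Run phases $i,i+1,\dots,j$, and then repeat phase $j$ forever. We have $|x(t)|\le C_1\ell_i$ for all $t$, and $|x(t)|\le C_1\ell_j$ after a finite time.

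If $i<j$, then $|x_0|>\eta\ell_{i+1}\ge\eta\nu\tau\ell_i$. In all cases, therefore,

$$|x(t)|\le\frac{C_1}{\eta\nu\tau}|x_0|+C_1\ell_j .$$

This proves (b) with $C=C_1\max\{1,1/(\eta\nu)\}$.

### 4.4 The limit of coarse quantization

Let $\varrho=\rho$ for $U^{\log}_\rho$ and $\varrho=1-\delta$ for $U^{\rm hys}_\delta$. In both cases $\varrho$ is the infimum and also the lower limit of the ratios $\ell_{i+1}/\ell_i$.

If $\nu>\mu/2$, part (b) gives $\tau^*\ge\varrho/\nu$ for small $\varrho$. If $0<\nu<\mu/2$, then (5) gives $\rho_*(\varrho/\nu)>\varrho$ for small $\varrho$. By (7) and Remark 1, it follows that $\tau^*\le\varrho/\nu$. Letting $\nu$ tend to $\mu/2$ from both sides proves (9). ∎

## 5 Conclusion

For exponentially unstable plants with an unknown time-varying delay, the trade-off between delay and quantization density binds every causal controller that meets Definition 1. Under (H1)–(H3) it is asymptotically linear for coarse quantizers, with slope $2/\mu$. We have not determined the maximal delay at a fixed density, where (7) is only a necessary condition. It also remains open whether a static feedback through the hysteretic quantizer can attain the constant $2/\mu$ in general.

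## A Technical lemmas

Assumption (H1) is in force. The first lemma is an instance of the Lyapunov–Perron method.

**Lemma 1.** *Assume (H3), and let $\phi\in\mathcal E$ and $\beta>0$. There is $\beta_0>0$ with the following property. If $A(t)$ and $b(t)$ are measurable and stay within $\beta_0$ of $A$ and $b$, then there is a function $\psi$ with $\|\psi-\phi\|_1\le\beta$ such that $\int_0^\infty\psi w=0$ for every bounded measurable $w$ for which the solution of*

$$\dot\Delta=A(t)\Delta+b(t)w,\qquad\Delta(0)=0,$$

*is bounded.*

**Proof.** Write $\phi=p_0^\top e^{-At}b$, with $p_0$ in the unstable spectral subspace of $A^\top$. Choose $\gamma>0$ below the real part of every unstable eigenvalue. Then $H=\gamma I-A^\top$ has no eigenvalue on the imaginary axis, and $q_0(t)=e^{Ht}p_0$ is bounded. Let $P_-$ and $P_+$ be the stable and unstable projections of $H$. The operator

$$(Gz)(t)=\int_0^te^{H(t-s)}P_-z(s)\,ds-\int_t^\infty e^{H(t-s)}P_+z(s)\,ds$$

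is bounded on $L^\infty(0,\infty)$. For small $\beta_0$, the contraction principle gives a solution of

$$q=q_0-G\big[(A(\cdot)-A)^\top q\big]$$

with $\sup|q-q_0|=O(\beta_0)$.

The function $p=e^{-\gamma t}q$ satisfies $\dot p=-A(t)^\top p$. Set $\psi=p^\top b(t)$. Then $|\psi-\phi|=O(\beta_0)e^{-\gamma t}$, which gives the required bound for small $\beta_0$. Finally $\frac d{dt}(p^\top\Delta)=\psi w$, and $p^\top\Delta$ vanishes at $0$ and at infinity. ∎

The second lemma uses the classical duality of minimum-effort control [11].

**Lemma 2.** *Let $\mathcal C$ be the set of states of $\dot\xi=A\xi+bw$ which can be steered asymptotically to zero with $|w|\le1$. Then $\mathcal C$ is convex, symmetric and open, and it contains $b/\mu'$ for every $\mu'>\mu$.*

**Proof.** Convexity and symmetry follow from linearity. By stabilizability, $\mathcal C$ contains a neighbourhood of the origin. It is then open by continuous dependence on the initial state.

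There is a $T$ such that $|\phi(0)|\le\mu'\int_0^T|\phi|$ for all $\phi\in\mathcal F$. Otherwise, normalize counterexamples for $T\to\infty$ in the finite-dimensional space $\mathcal F$ and pass to a convergent subsequence. The limit $\phi\neq0$ satisfies $\mu'\|\phi\|_1\le|\phi(0)|$. It therefore belongs to $\mathcal E$ and contradicts (3).

By the Hahn–Banach theorem, there is a measurable $w$ with $|w|\le1$ and $\int_0^T\phi w=-\phi(0)/\mu'$ for all $\phi\in\mathcal F$. This means that

$$b/\mu'+\int_0^Te^{-At}b\,w(t)\,dt=0,$$

so $w$ steers $b/\mu'$ to zero at time $T$. ∎

**Lemma 3.** *Consider a system of the form (1). Suppose that, without delay, each point of a compact set $\mathcal D$ can be steered asymptotically to zero with $|v|\le\ell$. For each $\eta>0$ there are finitely many piecewise constant commands, with values $\pm\ell$ on intervals $(0,T_k]$ and zero elsewhere, with the following property. For all sufficiently small $\tau$, their switchings are at least $\tau$ apart, and for each $x_0\in\mathcal D$ one of them gives $|x(T_k+\tau)|\le\eta$ under every delay. These solutions are bounded on $[0,T_k+\tau]$, uniformly in $x_0$, $\tau$ and the delay.*

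**Proof.** Fix $x_0\in\mathcal D$, and choose an input and a time $T>0$ with $|x(T)|<\eta$. We use the following continuity property of control-affine systems [13, Theorem 1]. If the initial states converge, uniformly bounded inputs converge weakly, and the limit solution exists on $[0,T]$, then the solutions eventually exist on $[0,T]$ and converge uniformly. Piecewise constant inputs with values $\pm\ell$ are weakly dense among inputs bounded by $\ell$. We may thus assume that the input is of this kind, and we extend it by zero.

A delayed copy of this input differs from it only within time $\tau$ after one of its finitely many switchings. The two are therefore $O(\tau)$ apart in $L^1$. By Gronwall's inequality, for small $\tau$ and for initial states near $x_0$, the solutions stay in a fixed bounded set and satisfy $|x(T+\tau)|<\eta$. Finitely many such neighbourhoods cover $\mathcal D$. ∎
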